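# MINIMAX OPTIMAL MODEL-FREE FEATURE SCREENING FOR ULTRAHIGH-DIMENSIONAL FAILURE TIME DATA UNDER INDEPENDENT INTERVAL CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distance correlation screening for interval-censored data needs each active covariate to be visible through a numerical summary of the censoring interval. In this paper, we measure the effect of a covariate $Z_k$ instead by $\theta_k=\sup_z\operatorname{var}\{P(Z_k\le z\mid O)\}$, where $O$ is the whole censored observation. Suppose that there are $n$ subjects and $p\ge n$ covariates, and that each subject has at most $K$ recorded visits, scheduled independently of the failure time and the covariates. With no moment or smoothness assumption, we give a polynomial-time procedure that has the sure screening property when the active $\theta_k$ exceed a constant multiple of $\log p/n+(K^2\log p/n^3)^{1/5}$. It is also ranking consistent if the inactive $\theta_k$ vanish. For every $K\ge2$, this order is minimax optimal among procedures retaining at most $p^{1/2}$ covariates. For case II data and signals of order $n^{-\kappa}$, the resulting range is $\kappa<3/5$ and $\log p=o(n^{\min(1-\kappa,\,3-5\kappa)})$.

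*Key words and phrases:* Interval-censored data, minimax optimality, model-free screening, sure screening property, ultrahigh-dimensional data.

## 1. Introduction

Feature screening reduces an ultrahigh-dimensional set of covariates to a small set that should still contain all the important ones. Fan and Lv (2008) introduced sure independence screening for linear models, and Li, Zhong and Zhu (2012) obtained a model-free version from the distance correlation (DC) of Székely, Rizzo and Bakirov (2007). Here we study screening for interval-censored (IC) data, in which a subject is seen at a few visits and one learns only between which visits the failure occurred (Sun, 2006).

Several procedures are available for such data. Hu et al. (2020) and Zhong et al. (2023) built utilities from nonparametric estimates of the response distribution. Zhang et al. (2023) used the squared DC, denoted by $\omega_k$, between the $k$th covariate and the standardized length and endpoint of the observed interval. Li, Cao, Sun and Tang (in press) combined the DC with subsampling for massive IC data.

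Our starting point is the main theorem of Zhang et al. (2023). It assumes sub-Gaussian tails and $\omega_k\ge2cn^{-\kappa}$ on the active set $\mathcal A$, with $\kappa<1/2$. It then bounds the probability of missing an active covariate by
$$O\big(|\mathcal A|\,[\exp\{-c_1n^{1-2(\kappa+\nu)}\}+n\exp(-c_2n^{\nu})]\big),\qquad 0<\nu<1/2-\kappa .$$
Ranking consistency follows for $\log p=n^\alpha$ with $\alpha<(1-2\kappa)/3$. For complete data, the exponent $1-2\kappa$ is known without moment conditions (Liu et al., 2022). However, a better tail bound leaves the signal condition tied to $\omega_k$, which can be arbitrarily small for a covariate that is strongly related to the observed interval.

In the following, we weaken the signal condition itself. We use a measure $\theta_k$ that controls the distance covariance with every summary of the censored observation. For at most $K$ recorded visits, independent of the failure time and the covariates, with $K\ge2$ and $p\ge n$, we show that the minimax screening boundary for $\theta_k$ has order
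$$\frac{\log p}{n}+\Big(\frac{K^2\log p}{n^3}\Big)^{1/5}. \tag{1.1}$$
The upper and lower bounds differ by constants only, no tail condition is needed, and $K$ may grow with $n$. The price is a new statistic and the independence of the visits. The latter is not a formal hypothesis of Zhang et al. (2023), and Section 5 shows that it cannot simply be dropped from our result.

Our arguments draw on several earlier ideas. The measure $\theta_k$ is a supremum version of the numerator of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), a variant of which Chen, Peng and Zhou (2026) used to screen censored data. One part of our statistic is dual to least squares with a Hardy–Krause variation penalty (Benkeser and van der Laan, 2016; Fang, Guntuboyina and Sen, 2021). Its analysis uses a projection argument as in Dalalyan, Hebiri and Lederer (2017). The other part adapts the closeness test of Chan et al. (2014) to dyadic rectangles; see Diakonikolas, Kane and Liu (2024) for another such use of rectangles. The lower bound hides light categories among heavy ones, following Batu et al. (2013) and Diakonikolas and Kane (2016).

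The paper is arranged as follows. Section 2 introduces the model and the dependence measure, and Section 3 describes the procedure. Section 4 gives its properties, Section 5 gives the lower bounds, and Section 6 contains some discussion. All proofs are in the Supplementary Materials at the end.

## 2. Notations, Assumptions and the Dependence Measure

Consider $n\ge4$ independent and identically distributed subjects. Each has a failure time $T$, covariates $\mathbf Z=(Z_1,\dots,Z_p)^T$ and a schedule of visits $0<U_1<\dots<U_J$, where $J\le K$ may be random. The visits cut $[0,\infty)$ into intervals of the form $[t,t')$. Let $I$ be the one that contains $T$. We observe $\mathbf Z$ and
$$O=(U_1,\dots,U_J;\,I).$$
Case II data, the setting of Zhang et al. (2023), correspond to $J=K=2$. As usual, $\mathcal A$ is the set of indices $k$ such that $P(T>t\mid\mathbf Z)$ depends on $Z_k$ for some $t$.

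Define
$$\theta_k(z)=\operatorname{var}\{P(Z_k\le z\mid O)\},\qquad \theta_k=\sup_z\theta_k(z).$$
Then $0\le\theta_k\le1/4$, and $\theta_k=0$ if and only if $Z_k$ and $O$ are independent. The next result compares $\theta_k$ with the DC.

**Proposition 1.** *Let $\mathbf Y$ be a vector-valued function of $O$, let $\mathbf Y'$ be an independent copy, and suppose that $\mathbf Y$ and $Z_k$ have finite means. Then*
$$\operatorname{dcov}^2(Z_k,\mathbf Y)\le2E\|\mathbf Y-\mathbf Y'\|\int\theta_k(z)\,dz .$$
*The integral is at most $2B\theta_k$ if $|Z_k|\le B$. It is at most $C_{t,B}\,\theta_k\{\log(1/\theta_k)\}^{1/2}$ if $E\exp(tZ_k^2)\le B$ for some $t>0$. Conversely, there are case II models with independent visits and binary $Z_k$ in which $\theta_k=1/12$ and $\omega_k$ is arbitrarily small.*

Suppose that the conditions of Zhang et al. (2023) hold and that the denominators of the $\omega_k$ are bounded away from zero. Proposition 1 then gives $\theta_k\ge c'n^{-\kappa}(\log n)^{-1/2}$ on $\mathcal A$, with no logarithm for bounded covariates. In the other direction, $\theta_k$ can stay fixed while $\omega_k$ tends to zero at any speed.

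## 3. The Screening Procedure

The procedure has one parameter $x\ge1$, with default value $x=10\log p$. Put
$$\gamma=\gamma(x)=\max\Big\{\frac xn,\Big(\frac{K^2x}{n^3}\Big)^{1/5}\Big\},\qquad v=\min\Big\{1,\frac{n\gamma^2}{K}\Big\},$$
and assume that $\gamma\le1$. Let $M$ be the smallest power of two with $M\ge2K/\gamma$. Direct calculation gives
$$x=n\gamma v^2,\qquad M\le4n\gamma/v,\qquad M\le4n^{3/2}, \tag{3.1}$$
and $v=1$ if and only if $x\ge(Kn)^{1/2}$.

First we discretize time. The first $n_0=\lfloor n/2\rfloor$ subjects form a pilot sample, and the other $n_1=n-n_0$ form the main sample. Let $N_0(t)$ be the number of pilot visits up to time $t$. Ties between visits are broken by independent uniform labels attached to the subjects. Set
$$j(t)=1+\lfloor N_0(t)/(n\gamma)\rfloor,\qquad j(\infty)=M .$$
The possibly empty sets $\{t:j(t)=j\}$, $1\le j\le M$, are called *cells*. The *type* of $I=[t,t')$ is $(a,b)=(j(t),j(t'))$.

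A dyadic block is a subset of $\{1,\dots,M\}$ of the form $\{m2^l+1,\dots,(m+1)2^l\}$. The *window* of a type $(a,b)$ is the smallest dyadic block containing $a$ and $b$. It has *level* $l$ and size $s=2^l$. We call it *long* if $s\ge v^{-5}$ and *short* otherwise.

For $l\ge1$, the types with a given window form the product of its left and right halves. A *quadrant* of the window is a subset $\{(a,b):a\le a',\,b\ge b'\}$ of this product. A *rectangle* is the product of a dyadic block in the left half and one in the right half. For $l=0$, the single type is the only quadrant and the only rectangle. A *layer* consists of all rectangles with a given level and given side lengths. Each layer partitions the types of its level, and level $l$ has at most $(l+1)^2$ layers.

Now fix $k$ and $z$. Let $\hat\pi$ be the pilot proportion of $\{Z_k\le z\}$, and put $\xi_i=1(Z_{ki}\le z)-\hat\pi$ in the main sample. Let $N_w$ and $N_B$ be the numbers of main subjects with window $w$ and with type in $B$, respectively.

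For the subjects with long windows, define
$$S=\min_{e\in\mathcal C}\sum_i(\xi_i-e_i)^2 .$$
Here $\mathcal C$ is the set of vectors $e$ such that, for every long window $w$ and every quadrant $Q$ of $w$,
$$\Big|\sum_{i\in Q}e_i\Big|\le3N_w^{2/5}\{\log(N_w+1)\}^{1/2}.$$
For a layer $\mathcal B$ with short windows of size $s$, put $q=s/(1+sv)$ and
$$R_{\mathcal B}=\frac1{nv\sqrt q}\sum_{B\in\mathcal B}\frac1{N_B+sv}\sum_{i,i'\in B,\ i\ne i'}\xi_i\xi_{i'} .$$
Let $R$ be the maximum of zero and all the $R_{\mathcal B}$. The proposed utility is
$$\hat\theta_k=\max_z\hat\theta_k(z),\qquad\hat\theta_k(z)=S/n_1+R .$$
At most $n+1$ values of $z$ need to be examined, and $S$ is a convex quadratic program with $O(n^2)$ distinct constraints. Thus $\hat\theta_k$ can be computed in polynomial time.

We estimate $\mathcal A$ by $\hat{\mathcal A}=\{k:\hat\theta_k>C_0\gamma\}$, with $C_0$ given by Theorem 1 below. One may instead retain the $d$ covariates with the largest $\hat\theta_k$, which does not require $C_0$.

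## 4. Asymptotic Properties

We use the following conditions.

**C1.** There are at most $K$ visits, and for each $k$ the schedule is independent of $(T,Z_k)$.

**C2.** $\min_{k\in\mathcal A}\theta_k\ge C_1\gamma(x)$, where $C_1$ is a sufficiently large absolute constant.

The distributions of $T$, $\mathbf Z$ and the schedule are otherwise arbitrary and may change with $n$. We first state the sure screening property and then the ranking consistency.

**Theorem 1.** *There are absolute positive constants $c_0,C_0,C$ such that the following hold under C1, whenever $x\ge10\log n$ and $\gamma(x)\le1$.*

*(i) For every $k$, $P(\hat\theta_k<c_0\theta_k-C_0\gamma)\le Ce^{-x/2}$. If $\theta_k=0$, then $P(\hat\theta_k>C_0\gamma)\le Ce^{-x/2}$.*

*(ii) If $x\ge(Kn)^{1/2}$ and $10\log n\le y\le x$, then*
$$P\Big(|\hat\theta_k-\theta_k|>C\{(\theta_ky/n)^{1/2}+x/n\}\ \text{for some }k\Big)\le Cpe^{-y/2}.$$

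*(iii) If C2 also holds, then $P(\mathcal A\subseteq\hat{\mathcal A})\ge1-C|\mathcal A|e^{-x/2}$.*

**Theorem 2.** *Under the assumptions of Theorem 1(iii), suppose that $\theta_k=0$ for $k\notin\mathcal A$. Then*
$$P\Big(\max_{k\notin\mathcal A}\hat\theta_k\le C_0\gamma<\min_{k\in\mathcal A}\hat\theta_k\Big)\ge1-Cpe^{-x/2}.$$
*On this event $\hat{\mathcal A}=\mathcal A$, and the top $d$ covariates contain $\mathcal A$ for every $d\ge|\mathcal A|$.*

For $p\ge n$ and $x=10\log p$, condition C2 asks for a signal of order (1.1), and the error probability in Theorem 2 is at most $Cp^{-4}$.

To compare with Zhang et al. (2023), let $K$ be fixed and suppose that C1 holds and $\min_{k\in\mathcal A}\theta_k\ge cn^{-\kappa}$, where $0\le\kappa<3/5$. Put
$$\beta(\kappa)=\min(1-\kappa,\,3-5\kappa),$$
and take $x=2c_1n^{\beta(\kappa)}$ with $c_1$ small. Theorem 1 gives
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-O\big(|\mathcal A|\exp\{-c_1n^{\beta(\kappa)}\}\big).$$
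For $\kappa<1/2$, the choice $y=2c_1n^{1-2\kappa}$ also gives
$$P\Big(\max_k|\hat\theta_k-\theta_k|\ge cn^{-\kappa}\Big)=O\big(p\exp\{-c_1n^{1-2\kappa}\}\big).$$
If the inactive $\theta_k$ vanish, ranking is consistent for $\log p=o(n^{\beta(\kappa)})$. Thus the dimension exponent rises from $(1-2\kappa)/3$ to $1-\kappa$ for $\kappa<1/2$, and the range $1/2\le\kappa<3/5$ becomes accessible.

## 5. Optimality

A *rule of size $d$*, where $1\le d<p$, is any possibly randomized function of the data that returns at most $d$ indices.

**Theorem 3.** *(i) Let $K\ge2$, $x\ge1$ and $\gamma(x)\le1$. For every rule of size $d$, there is a distribution satisfying C1 with the following properties. The covariates are independent fair signs. Exactly one is active, it has $\theta_k\ge c\gamma(x)$, and the others have $\theta_k=0$. The rule retains the active covariate with probability at most $Cx/\log(p/d)$. Here $c$ and $C$ are absolute positive constants.*

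*(ii) Fix any law of $(Z,O)$ in which $Z$ takes finitely many values, each with probability at least $\pi_0$, and let $\theta$ be its dependence measure. Place $Z$ at a uniformly random position among $p-1$ independent copies that are independent of $(Z,O)$. Every rule of size $d$, even one that knows the law, retains $Z$ with probability at most $(4n\theta/\pi_0^2+\log2)/\log(p/d)$.*

For $d\le p^{1/2}$ and large $p$, take $x$ to be a small multiple of $\log p$ in (i). This shows that the order (1.1) cannot be lowered. For fixed $K\ge2$ and $0<\kappa<3/5$, the worst-case success probability tends to zero when $\log(p/d)/n^{\beta(\kappa)}\to\infty$. For $\kappa\ge3/5$, it does so whenever $p/d\to\infty$.

Part (ii) says more when $\log p\ge(Kn)^{1/2}$. For discrete covariates with $\pi_0$ bounded away from zero, C2 is then necessary up to a constant for each individual law, and not only in the worst case.

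For a signal of constant order, (1.1) gives the sample size $\log p+K^{2/3}(\log p)^{1/3}$. This agrees with the rate of Diakonikolas et al. (2021) for comparing two distributions on $K$ points with error probability $1/p$.

Finally, take $x=1$ and $K=\lfloor n^{3/2}\rfloor$ in (i), and report only the endpoints of $I$ as visits. This leaves every $\theta_k$ unchanged and gives at most two visits, which now depend on $T$. Hence, without the independence in C1, even a signal of constant order does not guarantee sure screening.

## 6. Discussion and Concluding Remarks

We have determined the order of the minimax screening boundary for $\theta_k$ under independent interval censoring with $K\ge2$ recorded visits. The contribution is theoretical. The constants have not been optimized, the statistic costs more to compute than the DC, and we have not studied its numerical performance.

The lower bound for the second term of (1.1) uses schedules with closely spaced visits, so this term may be smaller for particular schedules or for $K=1$. The procedure needs the full schedules of the pilot subjects. Like other marginal methods, it does not detect an active covariate that is independent of $O$.

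## Supplementary Materials

### S1. Preliminary lemmas

Below, $c$ and $C$ are absolute positive constants that may change from line to line. At level $l$ we write $s=2^l$ and $L=l+1$. Besides the inequalities of Hoeffding, Chernoff and Bernstein for bounded variables, we use two standard results.

**(F1)** Let $X_j$ be independent and centered, with sub-exponential norms at most $m_j$. With probability at least $1-2e^{-x}$, $|\sum X_j|\le C\{(x\sum m_j^2)^{1/2}+x\max m_j\}$ (Vershynin, 2018, Theorem 2.8.1).

**(F2)** Let $f$ be a convex 1-Lipschitz function of independent variables, each confined to an interval of length one. Then $P(f>Ef+t)\le e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).

Let $G(A)$ be the expected number of visits in $A$. We may assume that $G$ has no atoms. Indeed, replace a visit $U$ of a subject with label $\zeta$ by $G[0,U)+\zeta G\{U\}$, and replace $T$ by $G[0,T]$. The new visit measure is Lebesgue measure on an interval. By C1, the tie-broken order of the visits and their order relative to $T$ are almost surely preserved. Hence $\theta_k(z)$ and $\hat\theta_k(z)$ are unchanged.

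Fix $k$ and $z$. Given the pilot sample, let $\xi=1(Z_k\le z)-\hat\pi$ for a new subject, and put
$$\Delta=E\xi,\qquad F(A)=P(T\in A),\qquad H(A)=E\{\xi1(T\in A)\}.$$
Then $|H(A)|\le F(A)$ for all $A$. By C1,
$$g:=E(\xi\mid O)=H(I)/F(I),\qquad Eg^2=\theta_k(z)+\Delta^2 .$$
If $I$ has type $(a,b)$, let $\bar I$ be the union of the cells $a,\dots,b$, and define
$$\tilde g=\tilde g(a,b)=\frac{H(\bar I)}{F(\bar I)+1/M}.$$

**Lemma 1.** *With probability at least $1-Cn^3e^{-x}$, the pilot sample is such that*
$$\Delta^2\le2x/n,\qquad P(I\text{ has level }l)\le26\gamma s\ \text{ for all }l,\qquad E(g-\tilde g)^2\le C\gamma. \tag{S1}$$

*Proof.* The first bound follows from Hoeffding's inequality.

Say that a subject *hits* a set if it has a visit there. Cut the time axis into at most $M$ intervals of $G$-measure at most $\gamma$. A cell with hitting probability above $26\gamma$ contains a union of consecutive such intervals with hitting probability above $24\gamma$. There are at most $M^2$ such unions. Since $n_0\ge n/3$, Chernoff's bound shows that each is hit by more than $2n\gamma$ pilot subjects, except with probability $e^{-n\gamma}\le e^{-x}$. But a cell contains at most $2n\gamma$ pilot visits. So, outside probability $16n^3e^{-x}$, every cell has hitting probability at most $26\gamma$.

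If $I$ has a window $w$ of size $s<M$, then $T$ lies in the cells of $w$ and the subject hits one of them. By C1 this has probability at most $26\gamma sF(w)$, where $F(w)$ is the mass of these cells. Summing over $w$ gives the second bound, which is trivial for $s=M$.

For the last bound, note that
$$|g-\tilde g|\le\frac{2F(\bar I\setminus I)}{F(\bar I)}+\frac1{MF(I)} .$$
Given the schedule, each of its at most $K+1$ intervals $I'$ is observed with probability $F(I')$. The second term therefore has mean at most $(K+1)/M\le\gamma$.

A cell $D$ can meet $\bar I'\setminus I'$ only if it contains a visit that is an endpoint of $I'$. At most two such intervals have $a\ne b$, and the others are disjoint and have $\bar I'=D$. The sum of $F(I')/F(\bar I')$ over these intervals is thus at most 3. Hence the first term has mean at most $6\sum_DF(D)P(D\text{ is hit})\le C\gamma$. Since $|g-\tilde g|\le2$, the claim follows. ∎

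In Lemmas 2–5 we condition on a pilot sample satisfying (S1). Let $N_l$ be the number of main subjects of level $l$. By Chernoff's bound, outside probability $\sum_le^{-n\gamma s}\le Ce^{-x}$,
$$N_l\le Cn\gamma s\quad\text{for all }l. \tag{S2}$$

Put $A_w=\log\{1+MF(w)\}$. Level $l$ has $W=M/s$ windows, and $1+A_w\le L[1+\log\{1+WF(w)\}]$. Since $\sum_wF(w)=1$ and $\{1+\log(1+u)\}^4\le C(1+u)$, we obtain
$$\sum_{w\text{ of level }l}(1+A_w)^t\le C(M/s)L^t,\qquad0\le t\le4. \tag{S3}$$

**Lemma 2.** *On each window $w$ there are monotone functions $\alpha_1(a)$ and $\alpha_2(b)$, with values in $[0,A_w]$, such that*
$$|\tilde g(a,b)-\tilde g(a',b')|\le2|\alpha_1(a)-\alpha_1(a')|+2|\alpha_2(b)-\alpha_2(b')| .$$
*Moreover, $\tilde g=\sum_Qc_Q1_Q$ on $w$, where $Q$ runs over the quadrants of $w$ and $\sum_Q|c_Q|\le(1+2A_w)^2$.*

*Proof.* Level zero is trivial. Otherwise, split $\bar I$ at the midpoint of $w$ and write
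$$F(\bar I)=F_1(a)+F_2(b),\qquad H(\bar I)=H_1(a)+H_2(b).$$
Parametrize each half by distance from the midpoint and interpolate linearly, so that $|H_j'|\le F_j'$. Put $\alpha_j=\log(1+MF_j)$ and $D=F_1+F_2+1/M$. Then
$$|\partial_j\tilde g|=\frac{|H_j'-\tilde gF_j'|}{D}\le2\alpha_j',\qquad|\partial_1\partial_2\tilde g|=\frac{|2\tilde gF_1'F_2'-H_1'F_2'-H_2'F_1'|}{D^2}\le4\alpha_1'\alpha_2'.$$
The first inequality gives the first claim.

For the second, telescope $\tilde g$ from the innermost type of $w$. The coefficients of the quadrants are the initial value, the first differences along the two inner edges, and the mixed differences. Their absolute values sum to at most $1+4A_w+4A_w^2$. ∎

Write $\theta_+=E\{g^21(\text{long window})\}$ and $\theta_-=E\{g^21(\text{short window})\}$.

**Lemma 3.** *For $1\le y\le x$, with probability at least $1-Ce^{-y}$,*
$$|S/n_1-\theta_+|\le C\{(\theta_+y/n)^{1/2}+\gamma\}.$$

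*Proof.* Vectors are indexed by the main subjects with long windows. For a long level, Hölder's inequality, (S2), (S3) and (3.1) give
$$\sum_{w\text{ of level }l}N_w^{3/7}(1+2A_w)^2\le C(n\gamma s)^{3/7}\Big(\frac{n\gamma}{vs}\Big)^{4/7}L^2\le Cn\gamma s^{-1/35}L^2,$$
because $v^{-1}\le s^{1/5}$. Summing over levels yields
$$\sum_{w\text{ long}}N_w^{3/7}(1+2A_w)^2\le Cn\gamma. \tag{S4}$$
The constraints defining $\mathcal C$ are at most $CN_w^{3/7}$. By Lemma 2 and (S4), $|\langle e,\tilde g\rangle|\le Cn\gamma$ for all $e\in\mathcal C$. The identity
$$\|\xi-e\|^2=\|\xi-\tilde g-e\|^2+2\langle\xi,\tilde g\rangle-\|\tilde g\|^2-2\langle e,\tilde g\rangle$$
now shows, with $\varepsilon=\xi-g$, that
$$\big|S-2\langle\xi,\tilde g\rangle+\|\tilde g\|^2\big|\le2\operatorname{dist}^2(\varepsilon,\mathcal C)+2\|g-\tilde g\|^2+Cn\gamma. \tag{S5}$$
By (S1) and Bernstein's inequality, $\|g-\tilde g\|^2\le Cn\gamma$ outside probability $e^{-x}$.

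To bound the distance, condition on all the $O_i$. The $\varepsilon_i$ are then independent and centered, and each lies in an interval of length one. The squared distance is a sum over windows.

Consider a window with $N\ge1$ subjects. Sort them by $a$ into $\lceil N^{1/5}\rceil$ consecutive groups of size at most $2N^{4/5}$, and do the same for $b$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on the intersections of these groups. A quadrant splits at most one group in each ordering, so $\|1_Q-\Pi1_Q\|^2\le4N^{4/5}$.

There are at most $(N+1)^2$ distinct vectors $1_Q$. By Hoeffding's inequality, $\varepsilon-\Pi\varepsilon$ violates some constraint of this window with probability at most $2(N+1)^{2-9/2}$. Since $0$ is always feasible, the window contributes at most
$$E\|\Pi\varepsilon\|^2+2N(N+1)^{-5/2}\le CN^{2/5}$$
to the expected squared distance. By (S4), the total is at most $Cn\gamma$. The distance to a convex set is convex and 1-Lipschitz, so (F2) gives $\operatorname{dist}^2(\varepsilon,\mathcal C)\le Cn\gamma$ outside probability $e^{-x}$.

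Finally, $(2\xi\tilde g-\tilde g^2)1(\text{long window})$ is bounded by 3 in absolute value. Its mean is $\theta_+-E\{(g-\tilde g)^21(\text{long window})\}$, and its second moment is at most $C(\theta_++\gamma)$. Bernstein's inequality and (S5) complete the proof. ∎

For a rectangle $B$, let $\mu_B$ be the probability that the type lies in $B$. Let $g_B$ and $\tilde g_B$ be the conditional means of $g$ and $\tilde g$ on this event.

**Lemma 4.** *There is a family $\mathcal R$ of disjoint rectangles in the short windows such that $n\mu_B\ge sv/(4L^7)$ for each $B\in\mathcal R$ of level $l$, and*
$$\sum_{B\in\mathcal R}\mu_Bg_B^2\ge c\theta_--C\gamma .$$

*Proof.* Fix a short window $w$ of level $l$. For $j=0,\dots,l$, partition its types according to $(\lfloor2^j\alpha_1(a)\rfloor,\lfloor2^j\alpha_2(b)\rfloor)$. These partitions are nested. The $j$th has at most $4^j(1+A_w)^2$ members, each a product of two intervals. By Lemma 2, $\tilde g$ oscillates by at most $4\cdot2^{-j}$ on each member.

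For $j=0,1,\dots,l$ in turn, select a member if the maximum of $|\tilde g|$ on it is at least $8\cdot2^{-j}$ and none of its ancestors was selected. Nothing is selected at $j=0$. The selected sets are disjoint. On a set selected at stage $j$, $\tilde g$ has constant sign and
$$4\cdot2^{-j}\le|\tilde g|\le16\cdot2^{-j}. \tag{S6}$$
Outside the selected sets, $|\tilde g|<8/s$. By (S1), this part of level $l$ contributes at most $C\gamma/s$ to $E\tilde g^2$.

Split each selected set into at most $4L^2$ rectangles, and discard those with $\mu_B<\gamma s/(ML^7)$. By (S6) and (S3), the discarded rectangles of level $l$ contribute to $E\tilde g^2$ at most
$$C\sum_w\sum_{j=0}^l4^j(1+A_w)^2L^2\,\frac{\gamma s}{ML^7}\,4^{-j}\le C\gamma L^{-2}.$$
Both losses are summable over $l$.

Let $\mathcal R$ consist of the remaining rectangles. They satisfy the mass bound by (3.1). By (S6) and (S1),
$$\sum_{B\in\mathcal R}\mu_B\tilde g_B^2\ge\frac1{16}\big[E\{\tilde g^21(\text{short window})\}-C\gamma\big]\ge\frac{\theta_-}{32}-C\gamma .$$
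Disjointness and Jensen's inequality give $\sum_{\mathcal R}\mu_B(g_B-\tilde g_B)^2\le C\gamma$, and the result follows. ∎

**Lemma 5.** *With probability at least $1-Cne^{-x}$, we have $R\ge c\theta_--C\gamma$ and, if $\theta_k(z)=0$, also $R\le C\gamma$.*

*Proof.* Fix a short layer $\mathcal B$, and put
$$m=sv,\qquad\varphi(N)=\frac{N(N-1)}{N+m},\qquad D=\sum_{B\in\mathcal B}\varphi(N_B)g_B^2 .$$
Condition on which rectangle of $\mathcal B$, if any, contains each subject. Writing $\xi_i=g_B+\eta_i$ for $i\in B$, we have
$$nv\sqrt q\,R_{\mathcal B}=D+2\sum_B\frac{(N_B-1)g_B}{N_B+m}\sum_{i\in B}\eta_i+\sum_B\frac{(\sum_{i\in B}\eta_i)^2-\sum_{i\in B}\eta_i^2}{N_B+m}.$$
The squared coefficients of the linear term sum to at most $4D$. By Hoeffding's inequality, its absolute value is at most $D/2+x$ outside probability $2e^{-x}$.

The summands of the last term are independent and centered, with sub-exponential norms at most $CN_B/(N_B+m)$. On (S2), the squares of these bounds sum to at most $CN_l/(1+m)\le Cn\gamma q$. Since $x=n\gamma v^2$ and $q\ge1/2$, (F1) gives, outside probability $Ce^{-x}$,
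$$|nv\sqrt q\,R_{\mathcal B}-D|\le D/2+Cn\gamma v\sqrt q. \tag{S7}$$
If $\theta_k(z)=0$, then $g=\Delta$ and $D\le n\Delta^2\le2x$. Hence $R_{\mathcal B}\le C\gamma$.

For the lower bound, we claim that a Poisson variable $N$ with mean $\lambda$ satisfies
$$Ee^{-t\varphi(N)}\le\exp\Big(-\frac{ct\lambda^2}{\lambda+m+1}\Big),\qquad0\le t\le1. \tag{S8}$$
If $\lambda\le8$, this holds because $P(N\ge2)\ge c\lambda^2$ and $\varphi(N)\ge1/(m+1)$ for $N\ge2$. If $\lambda>8$, put $u=t\lambda^2/\{8(\lambda+m+1)\}$. Then $t\varphi(N)\ge u$ on $\{N\ge\lambda/2\}$, whose complement has probability at most $e^{-\lambda/8}\le\min(e^{-1},e^{-u})$. The expectation is therefore at most
$$\min\{1-(1-e^{-1})(1-e^{-u}),\,2e^{-u}\}\le e^{-cu}.$$
This proves (S8).

If the main sample had a Poisson size with mean $n_1$, the $N_B$ would be independent Poisson variables with means $\lambda_B=n_1\mu_B$. Conditioning the size to equal $n_1$ increases probabilities by a factor of at most $e\sqrt n$. Apply (S8) with $t=g_B^2$ and use Markov's inequality. Outside probability $e\sqrt n\,e^{-x}$,
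$$D\ge c\sum_B\frac{\lambda_B^2g_B^2}{\lambda_B+m+1}-x\ge cnvqL^{-7}\theta_{\mathcal B}-x,\qquad\theta_{\mathcal B}:=\sum_{B\in\mathcal B\cap\mathcal R}\mu_Bg_B^2 .$$
The second step uses the mass bound of Lemma 4.

For a short level, $q\ge\min(s,1/v)/2\ge s^{1/5}/2$. Together with (S7), this gives
$$\theta_{\mathcal B}\le Cs^{-1/10}L^7(R+\gamma).$$
There are at most $C(\log n)^3$ layers, so all these bounds hold simultaneously outside probability $Cne^{-x}$. Sum them, using $\sum_lL^9s^{-1/10}<\infty$, and apply Lemma 4. ∎

### S2. Proofs of Theorems 1 and 2

Since $\theta_++\theta_-=\theta_k(z)+\Delta^2$, Lemmas 1, 3 and 5 show that, for fixed $z$ and outside probability $Cn^3e^{-x}$,
$$\hat\theta_k(z)\ge c\theta_k(z)-C\gamma,\qquad\text{and}\qquad\hat\theta_k(z)\le C\gamma\ \text{ if }\theta_k(z)=0. \tag{S9}$$
Choosing $z$ with $\theta_k(z)\ge\theta_k/2$ proves the first claim of Theorem 1(i).

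Suppose that $\theta_k=0$, and break ties among the $Z_{ki}$ at random. Every vector $(1(Z_{ki}\le z))_{i\le n}$ indicates the $r$ smallest values for some $0\le r\le n$. For fixed $r$, this indicator is independent of the $O_i$. It has the law of $n$ independent Bernoulli$(r/n)$ variables conditioned to sum to $r$, an event of probability at least $1/(n+1)$. Apply (S9) to such a Bernoulli covariate and sum over $r$. This gives
$$P(\hat\theta_k>C\gamma)\le Cn^5e^{-x}\le Ce^{-x/2},$$
which completes (i).

In (ii) we have $v=1$, so all windows are long, $R=0$ and $\gamma=x/n$. By Lemmas 1 and 3, outside probability $Cn^4e^{-y}$,
$$|\hat\theta_k(z)-\theta_k(z)|\le C\{(\theta_ky/n)^{1/2}+\gamma\}$$
at all the $j/n$ quantiles of $Z_k$, $1\le j<n$, and at one fixed $z$ with $\theta_k(z)\ge\theta_k-\gamma$. The last point gives the lower bound on $\hat\theta_k$.

Each open gap determined by the quantiles has probability at most $1/n$. Outside probability $ne^{-y}$, each therefore contains at most $Cy$ observations. Moving $z$ down to the nearest quantile, or to $-\infty$, then changes $\xi$ by at most $C\sqrt y$ in Euclidean norm. This includes the change in $\hat\pi$, because $y\le n$. Since $\sqrt S$ is 1-Lipschitz in $\xi$,
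$$\hat\theta_k^{1/2}\le\big[\theta_k+C\{(\theta_ky/n)^{1/2}+\gamma\}\big]^{1/2}+C(y/n)^{1/2}.$$
Squaring and taking a union bound over $k$ proves (ii).

With $C_1=3C_0/c_0$, Theorem 1(iii) and Theorem 2 follow from (i) by union bounds. ∎

### S3. Proof of Theorem 3

**Step 1: reduction to mutual information.** Draw a law of $(Z,O)$ from a prior under which the marginal law of $Z$ is fixed. Place $Z$ at a uniform position among $p-1$ independent copies. Let $\mathcal I$ be the mutual information between the $n$ sampled values of $Z$ and those of $O$ under this mixture.

The mixture has Kullback–Leibler divergence $\mathcal I$ from the law in which the position, the covariate matrix and $(O_1,\dots,O_n)$ keep their distributions but are independent. Under that law, a rule of size $d$ succeeds with probability at most $d/p$. Data processing gives Fano's bound
$$P(\text{success})\le\frac{\mathcal I+\log2}{\log(p/d)}. \tag{S10}$$

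For a single law, bounding the divergence by the chi-squared divergence gives
$$\mathcal I\le n\sum_z\frac{\operatorname{var}\{P(Z=z\mid O)\}}{P(Z=z)}\le\frac{4n\theta}{\pi_0^2}.$$
This proves (ii). It also proves (i) when $v=1$. For that case, use one visit at time 1 and $P(T<1\mid Z)=(1+Z\sqrt\gamma)/2$, so that $\theta=\gamma/4=x/(4n)$.

Assume from now on that $v=n\gamma^2/K<1$. It suffices to construct a prior with $\theta\ge c\gamma$ on its support and $\mathcal I\le Cx$.

**Step 2: the prior.** Put
$$\rho=\frac v8,\qquad h=\Big\lceil\frac{\log n}{(K-1)\rho}\Big\rceil,\qquad\Gamma=h\Big\lceil\frac1{h\gamma}\Big\rceil,\qquad r=h(K-1),$$
$$\epsilon=\frac1{12\Gamma(K-1)},\qquad f=\frac\epsilon\rho .$$
Since $\gamma\ge n^{-3/5}$, we have $h\gamma\le1+16\log n/(n\gamma)\le17$. Consequently,
$$\Gamma\asymp\frac1\gamma,\qquad f\asymp\frac1{n\gamma},\qquad hf\le f+\frac{C\log n}{n^2\gamma^3}\le C. \tag{S11}$$

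Place $\Gamma$ schedules of $K$ visits one after another on the time axis, with gaps between them. Each subject receives one of them uniformly at random. A schedule has $K-1$ intervals between its visits, called *slots*. Divide the schedules into *sections* of $h$ consecutive schedules, so that each section has $r$ slots.

Give the slots independent states $\sigma_j$, equal to $0$ with probability $\rho$ and to each of $\pm1$ with probability $(1-\rho)/2$. Condition on each section having at most $\lfloor4r\rho\rfloor$ zeros. Given the states, define the law of $(T,Z)$ as follows, where a *balanced* mass is split equally between $Z=1$ and $Z=-1$.

- A slot with state $0$ has balanced mass $f$.
- A slot with state $\sigma_j=\pm1$ has mass $\epsilon$ with $Z=\sigma_j$. A further mass $\epsilon$ with $Z=-\sigma_j$ is put in the gap just after its schedule.
- These masses total at most $6r\epsilon$ in each section. A balanced mass in the last gap of the section brings the total to exactly $6r\epsilon$.
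- A balanced mass $1/4$ precedes all the sections, and another follows them.

The total mass is one, and $Z$ is a fair sign. At least half of the slots have nonzero states, and observing $T$ in such a slot determines $Z$. Hence $\theta\ge1/(96\Gamma)\ge c\gamma$.

**Step 3: the information bound.** Write $Z^{(i)}$ for the value of $Z$ in subject $i$, and let $\mathcal D=(O_1,\dots,O_n,Z^{(2)},\dots,Z^{(n)})$. The $Z^{(i)}$ are independent fair signs under the mixture. The chain rule, exchangeability and the chi-squared bound give
$$\mathcal I\le nE\big[\{E(Z^{(1)}\mid\mathcal D)\}^2\big]. \tag{S12}$$
We split the expectation according to $O_1$. By Jensen's inequality, in each case we may condition on any of the states as well.

If subject 1 is left-censored, the mean of $Z^{(1)}$ given all states is zero. If it is right-censored, that mean is at most $4\epsilon|\sum_j\sigma_j|$ in absolute value, where the sum runs over the slots of its schedule. The states are centered and uncorrelated, so these cases contribute at most $16n(K-1)\epsilon^2\le Cv$ to (S12).

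Now suppose that subject 1 is observed in slot $j$, and condition on all the other states. These force $\sigma_j\ne0$ only if the section already has $\lfloor4r\rho\rfloor\ge3r\rho$ zeros. Since $r\rho\ge\log n$, the inequalities of Chernoff and Markov bound the prior probability of this by $(4/3)e^{-r\rho}\le2/n$. Summed over all slots, this case contributes at most $2(K-1)\epsilon\le1$ to (S12).

Otherwise $\sigma_j$ has its original distribution. Let $P_0,P_+,P_-$ be the probability mass functions of one pair $(Z,O)$ under its three values. Use the inner product $\langle u,u'\rangle=\sum uu'/P_0$ and its tensor powers. By Bayes' formula, the three states have weights
$$\rho fP_0^{\otimes(n-1)},\qquad\tfrac12(1-\rho)\epsilon P_+^{\otimes(n-1)},\qquad\tfrac12(1-\rho)\epsilon P_-^{\otimes(n-1)}.$$
The probability of the data is $1/\Gamma$ times the sum of these weights. The conditional mean of $Z^{(1)}$ is the difference of the last two divided by that sum. Since $\rho f=\epsilon$, slot $j$ contributes to (S12) at most
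$$\frac{n\epsilon}{4\Gamma}\big\|P_+^{\otimes(n-1)}-P_-^{\otimes(n-1)}\big\|^2. \tag{S13}$$

Under $P_0$, each of the two outcomes in slot $j$ has probability $f/(2\Gamma)$. Each left- or right-censored outcome has probability at least $1/(8\Gamma)$. Changing $\sigma_j$ from $0$ to $\pm1$ affects only slot $j$ and the left- and right-censored outcomes of the $h$ schedules in its section. Each of these probabilities changes by at most $Cf/\Gamma$. By (S11),
$$\|P_\pm-P_0\|^2\le C(f+hf^2)/\Gamma\le C/n .$$
Changing the sign of $\sigma_j$ affects only slot $j$ and the right-censored outcomes of its own schedule, each by $\epsilon/\Gamma$. Thus $\delta=P_+-P_-$ satisfies
$$\|\delta\|^2\le\frac{4\epsilon^2}{f\Gamma}+\frac{16\epsilon^2}{\Gamma}\le\frac{C\epsilon\rho}{\Gamma}.$$

Let $P^t=P_-+t\delta$ for $0\le t\le1$. Then $\|P^t\|^2\le1+C/n$. Since $\langle\delta,P_0\rangle=0$, we also have $\langle\delta,P^t\rangle^2\le C\|\delta\|^2/n$. With $m=n-1$,
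$$\Big\|\frac d{dt}(P^t)^{\otimes m}\Big\|^2=m\|\delta\|^2\|P^t\|^{2m-2}+m(m-1)\langle\delta,P^t\rangle^2\|P^t\|^{2m-4}\le Cn\|\delta\|^2 .$$
Integrating over $t$ bounds (S13) by $Cn^2\epsilon^2\rho/\Gamma^2$. The sum over all $\Gamma(K-1)$ slots is at most
$$Cn^2\gamma^3v/K=Cn\gamma v^2=Cx .$$
Hence $\mathcal I\le Cx$, and (S10) proves (i). ∎

### S4. Proof of Proposition 1

Let $\chi$ be a map into a Hilbert space with $\|\chi(y)-\chi(y')\|^2=\|y-y'\|$. The map $\phi(u)=1(u\le\cdot)-1(0\le\cdot)$ into $L^2(\mathbb R)$ has the same property on the line. The squared distance covariance equals four times the squared norm of the cross-covariance tensor of two such embeddings (Lyons, 2013). Therefore
$$\operatorname{dcov}^2(Z_k,\mathbf Y)=4\int\big\|\operatorname{cov}\{P(Z_k\le z\mid O),\chi(\mathbf Y)\}\big\|^2dz .$$
The first claim follows from the Cauchy–Schwarz inequality and $E\|\chi(\mathbf Y)-E\chi(\mathbf Y)\|^2=E\|\mathbf Y-\mathbf Y'\|/2$. The bounds on the integral follow from $\theta_k(z)\le\min\{\theta_k,P(|Z_k|\ge|z|)\}$.

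For the converse, let $Z_k$ be Bernoulli$(1/2)$. Let $T=2$ if $Z_k=0$, and let $T$ be uniform on $\{1,3\}$ if $Z_k=1$. Independently, take $U_1$ uniform on $\{2-\epsilon,2+\epsilon\}$, with $0<\epsilon<1$, and $U_2=5$. For either value of $U_1$, $P(Z_k=1\mid O)$ equals $1$ with probability $1/4$ and $1/3$ otherwise. Hence $\theta_k=1/12$.

The length and endpoint of $I$ lie within $2\epsilon$ of $(2,2)$ if $T<U_1$, and within $2\epsilon$ of $(3,5)$ otherwise. The event $\{T<U_1\}$ has probability $1/2$ and is independent of $Z_k$. So the standardized response is within $O(\epsilon)$ of a fixed nondegenerate vector that is independent of $Z_k$. The expression of $\operatorname{dcov}^2$ through expected distances gives $\omega_k=O(\epsilon)$. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* **60**, Article 4.

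Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. *Proc. IEEE Int. Conf. Data Science and Advanced Analytics*, 689–696.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proc. SODA*, 1193–1203.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Am. Statist. Assoc.* **116**, 2009–2022.

Chen, S., Peng, H. and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Statist.* **40**, 21–41.

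Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. *Proc. STOC*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*.

Diakonikolas, I., Kane, D. M. and Liu, S. (2024). Testing closeness of multivariate distributions via Ramsey theory. *Proc. STOC*.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* **49**, 769–792.

Hu, Q., Zhu, L., Liu, Y., Sun, J. and Robison, L. L. (2020). Nonparametric screening and feature selection for ultrahigh-dimensional case II interval-censored failure time data. *Biometrical J.* **62**, 1909–1925.

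Li, H., Cao, Z., Sun, J. and Tang, N. (in press). New feature screening methods for massive interval-censored failure time data. *Statist. Sinica*, doi:10.5705/ss.202023.0309.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Am. Statist. Assoc.* **107**, 1129–1139.

Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. *J. Am. Statist. Assoc.* **117**, 428–443.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Sun, J. (2006). *The Statistical Analysis of Interval-Censored Failure Time Data*. Springer, New York.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

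Zhang, J., Du, M., Liu, Y. and Sun, J. (2023). A new model-free feature screening procedure for ultrahigh-dimensional interval-censored failure time data. *Statist. Sinica* **33**, 1809–1830.

Zhong, W., Qian, C., Liu, W., Zhu, L. and Li, R. (2023). Feature screening for interval-valued response with application to study association between posted salary and required skills. *J. Am. Statist. Assoc.* **118**, 805–817.
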